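# Source Localization with a Protector in Regular Trees: A Counterexample and Short Proofs of Corrected Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choi, Moon, Shin and Yi stated two theorems on locating a rumor source in a $d$-regular tree with a passive protector. The first says that the Maximum Likelihood Estimator (MLE) gains nothing from the protector. The second bounds from below the gain of the Maximum A Posteriori Estimator (MAPE) when the source–protector distance has a Zipf, geometric or Poisson law truncated at $L$. We show that the second theorem is false at full strength: for $d=3$ and the Zipf law with exponent 1 and $L\ge3000$, no estimator achieves the stated gain. By comparing only adjacent nodes, we then give short proofs of the first theorem, for sources not adjacent to the protector, and of a corrected second theorem. For $d\ge3$ and the exact posterior rule, we recover the original inequality for all geometric laws, for Poisson laws whose estimated parameter is exact or at most $2(d-1)$, and for Zipf laws with exact parameter and $L\le50$. A modified inequality holds for every finitely supported distance law.

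**Index Terms:** Source localization, epidemic diffusion, Bayes error, Pólya urn.

## I. INTRODUCTION

A rumor, a disease or a computer virus is often noticed only after it has spread widely, and its origin must then be inferred from one snapshot. On a regular tree, MLE finds the origin with limiting probability below 31% [2], [3]. Choi et al. [1] asked how much can be gained from a *protector*, a known node that starts spreading anti-information when the rumor reaches it.

We revisit their two theorems. Their MAPE bound [1, Theorem 2] cannot be proved as stated, so we correct it as well as simplify its proof. Our contributions are as follows.

1. We prove their MLE theorem in a few lines. For a source not adjacent to the protector, it holds at every finite snapshot size (Theorem 1).
2. We disprove their MAPE bound, using an upper bound that applies to every estimator (Theorem 2).
3. We prove a corrected bound for all finitely supported distance laws, and recover the original inequality in the ranges listed in Theorem 3.

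The main step is to express the error probability as a sum over edges, each term involving one Beta variable (Lemma 1). It replaces the path-product criterion, the concentration step and the two-sided approximations of the incomplete Beta function in [1]. The numerical estimates that remain serve to recover the particular exponent and constants of [1].

**Related work.** Shah and Zaman [2], [3] introduced rumor centrality, its ratio across an edge, and its analysis by Pólya's urn. The closest predecessor of our argument is due to Dong, Zhang and Tan [4, Theorem 3], who used neighbor comparisons to find the exact detection probability for a uniform prior on a connected set. Lemma 1(i) adapts their approach to nonuniform weights; a related inequality is stated in [1, Lemma 4]. The inequality behind Lemma 1(ii) is Hunter's spanning-tree bound [5], which Weiner [6, Corollary 2.4] states for discrimination errors. We prove the form we need and use no result of [1].

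## II. SYSTEM MODEL

### A. Information Spreading Model

Let $G$ be the infinite $d$-regular tree, with known protector $p^*$ and unknown source $v^*\ne p^*$. The *depth* $|v|$ of a node is its distance from $p^*$. Edge delays are independent exponential variables of rate 1. Each node keeps and forwards the first message it receives, except that $p^*$, once reached, forwards anti-information.

We observe the set $S$ of the first $n$ nodes reached, including $v^*$, and its infected subset $I$. Both messages travel at the same rate, so $S$ grows exactly as it would without a protector. The set $I$ is the part of $S$ in the component of $G-p^*$ containing $v^*$.

### B. Source Estimators: MLE and MAPE

**Likelihood.** Every connected set of $j$ nodes has $(d-2)j+2$ boundary edges, so all admissible orders of reaching $S$ are equally likely. The likelihood of $v\in I$ is therefore proportional to the number of such orders starting at $v$. This number is [2]
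$$R(v)=n!\prod_{u\in S}|T_u^v|^{-1},$$
where $T_u^v$ is the subtree at $u$ when $S$ is rooted at $v$. Moving the root across an edge changes only two factors. Thus, for adjacent $u$ and $v$,
$$\frac{R(u)}{R(v)}=\frac{k}{n-k},\tag{1}$$
where $k$ counts the nodes of $S$ on $u$'s side of the edge.

Call a positive function $f$ on a finite tree *peaked* if the ratios of consecutive values strictly decrease along every path. Once such a ratio is at most 1, all later ones are below 1. This gives the following test.

**Local test.** If $f$ is peaked, each node $v$ has at most one neighbor $u$ with $f(u)\ge f(v)$. If no neighbor has $f(u)>f(v)$, then $f<f(v)$ at all nodes at distance at least 2 from $v$.

The function $R$ is peaked, because $k$ in (1) strictly decreases along a path.

**MLE and MAPE.** MLE maximizes $R$ over $I$. For MAPE, suppose that $|v^*|$ has law $P=(P_1,\dots,P_L)$ and that $v^*$ is uniform given its depth. There are $d(d-1)^{l-1}$ nodes at depth $l$. Hence the posterior maximizer under an estimated law $\hat P$ maximizes
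$$f(v)=R(v)\,\hat P_{|v|}\,(d-1)^{-|v|}\tag{2}$$
over $I$, where $\hat P_l=0$ for $l>L$. Ties are broken uniformly.

**Detection probability.** Let $\pi_d^{\rm ml}$ and $\pi_d^{\rm map}$ be the probabilities of returning $v^*$ as $n\to\infty$, and let $\pi_d$ be that of MLE without a protector. Where convergence is not asserted, lower bounds refer to the lower limit and upper bounds to the upper limit.

For $d\ge3$, put $a=1/(d-2)$. The boundary edges in one branch at $v^*$, and those in the other branches, form a Pólya urn. It starts with $1$ and $d-1$ balls, and each draw adds $d-2$ balls of the drawn color. By the classical urn limit theorem (see [4, eq. (26)]), the fraction $k/n$ in that branch converges in distribution to
$$X\sim\mathrm{Beta}(a,a+1).\tag{3}$$
The local test now gives the formula of [3],
$$\pi_d=1-d\,\mathbb P(X>1/2).\tag{4}$$
In particular, $\pi_3=1/4$ and $\pi_4=4/\pi-1$.

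## III. MAIN RESULT: DETECTION PROBABILITY

### A. Maximum Likelihood Estimator

**Theorem 1.** *Let $d\ge2$. For every $n$ and every source not adjacent to $p^*$, MLE has the same detection probability with and without the protector. Hence $\pi_d^{\rm ml}=\pi_d$ under any averaging over sources in which the weight of the neighbors of $p^*$ tends to zero.*

This contains [1, Theorem 1]. The averaging used there [1, eq. (14)] gives weight $1/|I|\to0$ to the one infected neighbor of $p^*$.

### B. Maximum A Posteriori Estimator

From now on $d\ge3$. A law $P$ has *ratios* $r_l$ if $P_{l+1}=r_lP_l$ for $1\le l<L$. The three families of [1], and the function $p$ attached to each, are as follows.

| Family | Range | $r_l$ | $p(\theta)$ |
|---|---|---|---|
| Zipf | $\theta\ge0$ | $(l/(l+1))^\theta$ | $2^\theta/(2^\theta+1)$ |
| Geometric | $0\le\theta\le1$ | $1-\theta$ | $1/(2-\theta)$ |
| Poisson | $\theta\ge0$ | $\theta/(l+1)$ | $(2+\theta)/(2+2\theta)$ |

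For true parameter $\theta^*$ and estimate $\hat\theta$, put
$$\gamma=\frac{2d-3}{3(d-2)},\qquad K=6\left|1-\frac{p(\hat\theta)}{p(\theta^*)}\right||\theta^*-\hat\theta|.$$
The assertion of [1, Theorem 2] is
$$\pi_d^{\rm map}-\pi_d\ge\big(p(\theta^*)-\tfrac12\big)^\gamma-K.\tag{5}$$

**Theorem 2.** *Let $d=3$ and $P_1\ge\dots\ge P_L>0$. Every estimator has asymptotic detection probability at most $(1+2P_1)/3$. Consequently, (5) fails for the Zipf law with $\theta^*=\hat\theta=1$ and every $L\ge3000$.*

**Theorem 3.** *Let $d\ge3$, and let MAPE be the rule (2).*

*(i) For all laws $P$ and $\hat P$ on $\{1,\dots,L\}$,*
$$\pi_d^{\rm map}-\pi_d\ge\Big(\frac{1+5P_1}{12}\Big)^\gamma-\sum_{l=1}^L|P_l-\hat P_l|.\tag{6}$$

*(ii) Inequality (5) holds for every $\theta^*$ in each of these cases:*

- *geometric laws, with any $L$ and any $\hat\theta$;*
- *Poisson laws, with any $L$, if $\hat\theta=\theta^*$ or $\hat\theta\le2(d-1)$;*
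- *Zipf laws, if $L\le50$ and $\hat\theta=\theta^*$.*

We add four comments.

(a) For $d=3$ and a known law as in Theorem 2, the gain lies between $(1+5P_1)/12$ and $(1+8P_1)/12$. Thus (6) is asymptotically sharp there as $P_1\to0$.

(b) The argument in [1] breaks at step (c) in the proof of its Lemma 5. That step bounds $P_l/(P_l+P_{l+1})-1/2$ below by a positive constant at all depths. For a Zipf law, this quantity tends to zero.

(c) MAPE is defined in [1] as the posterior maximizer, but the proofs there omit the factor $(d-1)^{-|v|}$ in (2). Theorem 2 covers both rules. For the rule without this factor, (5) also fails for some geometric laws (Section IV-B).

(d) Theorem 3(ii) recovers the gains of 50% for $d=3$ and $2^{-2/3}\approx63\%$ for $d\to\infty$ announced in [1]. Its Zipf case includes the value $L=50$ used in [1, Fig. 3]. We do not classify the remaining Poisson and Zipf parameters for which (5) holds; for them we prove only (6).

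## IV. PROOF OF THEOREMS

### A. Proof of Theorem 1

Use the same edge delays with and without the protector. The two estimators maximize the same peaked function $R$, over the subtrees $I$ and $S$ respectively. By the local test, the neighbors of $v^*$ determine whether it is a maximizer and, if so, which nodes tie with it. If $v^*$ is not adjacent to $p^*$, it has the same neighbors in $I$ as in $S$. The two estimators therefore return it with the same probability. ∎

### B. Proof of Theorem 2

Let $Z=(d-1)X/(1-X)$, whose density is
$$h(t)\propto t^{a-1}(d-1+t)^{-2a-1},\qquad t>0.$$
Define
$$A(z)=\int_0^z t\,h(t)\,dt,\qquad B(z)=\int_z^\infty h(t)\,dt,$$
and, for a sequence $\mathbf z=(z_1,\dots,z_{L-1})$,
$$E(\mathbf z)=\sum_{l<L}\big[P_lA(z_l)+P_{l+1}B(z_l)\big].$$

**Lemma 1.** *(i) If $\hat P$ has ratios $d-1\ge\hat r_1\ge\dots\ge\hat r_{L-1}\ge0$, the error probability of MAPE converges to $E(\hat{\mathbf r})$.*

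*(ii) If $P$ has positive ratios $\mathbf r$, every estimator has asymptotic error at least $E(\mathbf r)$.*

The lemma is proved in Section V. For $d=3$ we have $h(t)=8/(2+t)^3$, so
$$A(z)=\frac{2z^2}{(2+z)^2},\qquad B(z)=\frac4{(2+z)^2}.\tag{7}$$
Since $r_l\le1$, every estimator has asymptotic error at least
$$E(\mathbf r)=\sum_{l<L}\frac{2P_{l+1}}{2+r_l}\ge\frac23(1-P_1).$$
This proves the first claim.

For the Zipf law with exponent 1 and $L\ge3000>e^8$, we have $P_1<1/\ln L<1/8$. The gain over $\pi_3$ is then strictly less than $5/12-1/4=1/6$. The right side of (5) equals $1/6$. ∎

*Remark.* Take a geometric law with $\hat\theta=\theta^*=\theta>0$. Omitting the last factor of (2) amounts to using the ratios $z=(d-1)(1-\theta)$. By Lemma 1(i), the detection probability then tends to $1-A(z)-(1-\theta)B(z)$ as $L\to\infty$. By (4) and (13) below, this is $\pi_d+O(\theta)$. For $d\ge4$ we have $\gamma<1$, so this rule violates (5) for small $\theta$ and large $L$.

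### C. Proof of Theorem 3

Put
$$m=\max_{0\le y\le1}(y^\gamma-y),\qquad c=\tfrac12-\pi_d-m.$$
For $y\in[0,1]$, these definitions give
$$\text{error}\le c+\tfrac12-y+\varepsilon\quad\Longrightarrow\quad\text{gain over }\pi_d\ \ge\ y^\gamma-\varepsilon.\tag{8}$$
We need the following estimates, also proved in Section V.

**Lemma 2.** *We have $c>0.044$, and $t\,h(t)\le1/3$ for all $t>0$. Moreover, some $z_0\in(0,d-1]$ satisfies*
$$A(z_0)+\rho B(z_0)\le c+\tfrac5{12}\rho\qquad(0\le\rho\le1).$$

Let $y=(1+5P_1)/12$ and $\mathbf z_0=(z_0,\dots,z_0)$. Then
$$E(\mathbf z_0)\le A(z_0)+(1-P_1)B(z_0)\le c+\tfrac12-y.\tag{9}$$

**Part (i).** By Lemma 1(i), (8) and (9), the rule with constant ratios $z_0$ gains at least $y^\gamma$ under $P$. Under $\hat P$, MAPE is optimal and so does at least as well as that rule. Passing between the two priors changes the success probability of each rule by at most $\frac12\sum_l|P_l-\hat P_l|$. This standard comparison gives (6).

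**Part (ii), exact parameter.** Write $\theta=\theta^*=\hat\theta$. By (6), it suffices to check
$$p(\theta)-\tfrac12\le(1+5P_1)/12.\tag{10}$$

*Geometric.* Here $P_1\ge\theta$, and $p(\theta)-\frac12\le\theta/2\le(1+5\theta)/12$.

*Poisson.* Inequality (10) reads $5-\theta\le5(1+\theta)P_1$, which is clear for $\theta=0$ and for $\theta\ge5$. Otherwise use $P_1\ge\theta/(e^\theta-1)$ and discard the negative terms of a power series:
$$(5-\theta)(e^\theta-1)\le5\theta+\tfrac32\theta^2+\tfrac13\theta^3+\tfrac1{24}\theta^4\le5\theta(1+\theta).$$

*Zipf.* Put $u=2^{-\theta}$ and $Y=\sum_{l=2}^{50}(2/l)^\theta$. Since $1/P_1\le1+uY$, it suffices that $(5-7u)Y\le12$. The function $Y$ is decreasing and log-convex in $\theta$. At $\theta=0,1,2,3$ it is at most $49,\ 7,\ 2.6,\ 1.7$.

Hence $Y\le56u^3$ for $\theta\in[0,1]$ and $Y\le21u^{3/2}$ for $\theta\in[1,2]$. After multiplication by $5-7u$, these bounds have maxima below 12, at $u=15/28$ and $u=3/7$. For $\theta\in[2,3]$ the product is at most $(33/8)(2.6)<12$, and for $\theta\ge3$ it is at most $8.5$.

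**Part (ii), estimated parameter.** In the stated geometric and Poisson ranges, Lemma 1(i) shows that the error is $E(\hat{\mathbf r})$. Write $r_l=s\,w_l$ and $\hat r_l=\hat s\,w_l$, where
$$(s,\hat s,w_l,\kappa)=\begin{cases}(1-\theta^*,\ 1-\hat\theta,\ 1,\ 1)&\text{geometric},\\ (\theta^*,\ \hat\theta,\ \frac1{l+1},\ \frac12)&\text{Poisson}.\end{cases}$$
Let $\Delta=s-\hat s$ and $b=\sum_{l<L}P_lw_l$, so that $b\le\kappa$ and $sb\le1$. The penalty $K$ equals $6\Delta^2/(1+\hat s)$ in the first case and $6\Delta^2/((2+s)(1+\hat s))$ in the second. In both cases,
$$K\ge\frac{6\kappa b\Delta^2}{1+\hat s},\qquad 1-p(\theta^*)=\frac{\kappa s}{1+s}.\tag{11}$$

*Case $\kappa\hat s\ge1/16$.* For every nonnegative sequence $\mathbf z$,
$$E(\mathbf z)-E(\mathbf r)=\sum_{l<L}P_l\int_{r_l}^{z_l}\Big(1-\frac{r_l}t\Big)\,t\,h(t)\,dt\ \ge0.\tag{12}$$
In particular, $E(\mathbf r)\le E(\mathbf z_0)$. For $t$ between $r_l$ and $\hat r_l$, we have $|1-r_l/t|\le|\Delta|/\hat s$. Lemma 2 therefore gives
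$$E(\hat{\mathbf r})-E(\mathbf r)\le\frac{b\Delta^2}{3\hat s}\le K,$$
where the last step uses (11) and $1+\hat s\le18\kappa\hat s$. Now (8), (9) and (10) give (5).

*Case $\kappa\hat s<1/16$.* Here $\hat s<1/8$, so $K\ge2b\Delta^2$. Use $A(z)\le z/3$, $B\le1$ and $s\le s/(1+s)+2\hat s^2+2\Delta^2$ to obtain
$$E(\hat{\mathbf r})\le b\Big(s+\frac{\hat s}3\Big)\le\frac{\kappa s}{1+s}+\kappa\hat s\Big(2\hat s+\frac13\Big)+2b\Delta^2\le1-p(\theta^*)+\frac7{192}+K.$$
Since $7/192<c$, applying (8) with $p(\theta^*)-\frac12$ in place of $y$ gives (5). ∎

## V. PROOF OF LEMMAS

### A. Proof of Lemma 1

With $q=z/(d-1+z)$, we have
$$B(z)=\mathbb P(X>q),\qquad A(z)=(d-1)\,\mathbb P(X>1-q).\tag{13}$$
The first identity follows from the definition of $Z$. The second holds because the density $g$ of $X$ satisfies $g(1-x)=g(x)\,x/(1-x)$.

Consider an edge between depths $l$ and $l+1$, and let $z=\hat r_l>0$. Say that one node *beats* another if its score (2) is larger. If the source is the deeper endpoint, (1) shows that its parent beats it exactly when $k/n>q$. If the source is the shallower endpoint, that child beats it exactly when $k/n>1-q$. By (3) and (13), the limiting probabilities are
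$$B(\hat r_l)\quad\text{and}\quad A(\hat r_l)/(d-1),\tag{14}$$
respectively. Ties have vanishing probability because $X$ has a density.

*(i)* The nodes of $I$ with positive score form a subtree. A path in it first moves toward $p^*$ and then away, with either part possibly empty. The weight $\hat P_{|v|}(d-1)^{-|v|}$ is multiplied by factors $(d-1)/\hat r_l\ge1$ in the first part and by factors $\hat r_l/(d-1)\le1$ in the second. By hypothesis, these factors never increase along the path. Since $R$ is peaked, so is $f$.

By the local test, and apart from ties, a source of positive score is missed exactly when a neighbor beats it. At most one neighbor can do so. The error at depth $l$ therefore tends to $A(\hat r_l)+B(\hat r_{l-1})$, with the first term absent for $l=L$ and the second absent for $l=1$.

If $\hat P_l=0$, this expression equals 1. That value is also correct, because the depth-one node in the source's branch is eventually infected and has positive score. Averaging over $l$ gives $E(\hat{\mathbf r})$.

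*(ii)* Fix a snapshot, and let $F(v)$ be the joint probability of that snapshot and $v^*=v$. Root the tree $I$ at a maximizer of $F$, and assign to every other node its edge toward the root. This is a bijection onto the edges of $I$, so
$$\sum_{v\in I}F(v)-\max_{v\in I}F(v)\ \ge\sum_{uv\text{ an edge of }I}\min\{F(u),F(v)\}.$$

Sum over snapshots. The left side becomes the least error probability of any estimator. An edge $uv$ contributes
$$\mathbb P\big(v^*=u,\ F(v)\ge F(u)\big)+\mathbb P\big(v^*=v,\ F(u)>F(v)\big)$$
to the right side. On $I$, the function $F$ is proportional to (2) with $\hat P=P$. By (14), the finitely many edges between depths $l$ and $l+1$ contribute $P_lA(r_l)+P_{l+1}B(r_l)$ in the limit. Summing over $l$ gives $E(\mathbf r)$. ∎

### B. Proof of Lemma 2

*The constant $c$.* Since $\mathbb EX=1/d$, the function $\tilde g(x)=d\,x\,g(x)$ is the $\mathrm{Beta}(a+1,a+1)$ density. On $[1/2,1]$ it is decreasing and has average value 1. Chebyshev's integral inequality and (4) give
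$$1-\pi_d=\int_{1/2}^1\frac{\tilde g(x)}x\,dx\ge\ln2.$$
Also $\gamma\ge2/3$, so $m\le4/27$. Thus $c\ge\ln2-\frac12-\frac4{27}>0.044$. Below we also use the exact values $m=0$ for $d=3$ and $m=(1-\gamma)\gamma^{\gamma/(1-\gamma)}$ for $d\ge4$.

*The density bound.* Let $H=1-B$. Since $h(t)/t^{a-1}$ is decreasing,
$$t\,h(t)\le aH(t)\le a.\tag{15}$$
This settles $d\ge5$. In general, $t\,h(t)=x(1-x)g(x)$ with $x=t/(d-1+t)$. For $d=3$ this is $2x(1-x)^2\le8/27$. For $d=4$ it is $\frac2\pi x^{1/2}(1-x)^{3/2}\le1/\pi$.

*The choice of $z_0$.* By linearity in $\rho$, it suffices that $A(z_0)\le c$ and $A(z_0)+B(z_0)\le c+5/12$.

For $d\ge6$, choose $z_0$ with $B(z_0)=5/12$, and put $q=z_0/(d-1+z_0)$. Since $g(x)/x^{a-1}$ is decreasing, $7/12=\mathbb P(X\le q)\ge q^a$. Thus $q\le(7/12)^{d-2}$, and in particular $z_0<d-1$. Integrating (15) gives $A(z)\le a\,(zH(z)-A(z))$, so
$$A(z_0)\le\frac{z_0H(z_0)}{d-1}=\frac{7q}{12(1-q)}.$$
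For $d\ge7$ this is below $0.043<c$. For $d=6$ it is below $0.077$, while $c\ge\ln2-\frac12-\frac{27}{256}>0.087$.

For the other three degrees, both requirements follow from this table.

| $d$ | $z_0$ | $A(z_0)$ | $B(z_0)$ | $c$ |
|---|---|---|---|---|
| 3 | $1$ | $2/9$ | $4/9$ | $1/4$ |
| 4 | $3/4$ | $<0.122$ | $<0.451$ | $>0.159$ |
| 5 | $2/3$ | $<0.090$ | $<0.416$ | $>0.100$ |

The first row uses (7) and $\pi_3=1/4$. The second uses $\pi_4=4/\pi-1$ and (13), which gives $A=\frac6\pi(\varphi-\frac25)$ and $B=1-\frac2\pi(\varphi+\frac25)$ with $\varphi=\arctan\frac12$. The third uses $\pi_5\le1-\ln2$, $A=4I_{1/7}(\frac43,\frac13)$ and $B=1-I_{1/7}(\frac13,\frac43)$, where $I_x(\cdot,\cdot)$ is the regularized incomplete Beta function. ∎

## VI. CONCLUSION

Comparisons across single edges give the exact limiting error of MAPE when the estimated ratios are nonincreasing and at most $d-1$. They also bound the error of every estimator from below. This yields a short proof of the MLE theorem of [1], a counterexample to its MAPE theorem, and the corrected statements of Theorem 3. The full set of Poisson and Zipf parameters for which (5) holds remains to be determined.
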